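# Computing the Invariant Ideal of Regular Loops in Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider loops, without guard or branches, that iterate a polynomial map $F=(P,Q)$ of degree $d\ge 2$ in two variables over $\mathbb Q$, starting from a given rational state. We call such a loop *regular* if the degree $d$ parts of $P$ and $Q$ vanish together only at the origin. This condition holds on a dense Zariski open set of maps, and no regular loop is $P$-solvable. We prove that the ideal of all polynomial invariants of a regular loop is computable, with no degree bound supplied by the user. The proof gives a computable bound on the degree of any periodic curve met by an infinite trajectory, and a computable bound on the time at which the trajectory can first enter a given cycle of curves.

## 1 Introduction

Polynomial invariants of a loop can be found by interpolating its trajectory, as proposed by Moreno Maza and Xiao [15]. That method needs a total degree bound. Without one, we cannot tell whether the output generates the whole invariant ideal, or whether an empty output means that there is no invariant. The bound of [15] is for $P$-solvable loops and comes from their closed form solutions. For arbitrary polynomial loops without branches, it is an open problem whether the invariant ideal is computable [17].

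We solve this problem for the generic nonlinear loops in two variables.

**Theorem 1.** *There is an algorithm which, given a regular map $F\in\mathbb Q[x,y]^2$ of degree $d\geq 2$ and a point $a\in\mathbb Q^2$, computes generators of the ideal of all polynomials vanishing on $a,F(a),F^2(a),\dots$. In particular, it is decidable whether such a loop has a nonzero polynomial invariant.*

An infinite trajectory has a nonzero invariant exactly when it enters a periodic curve. So two quantities have to be bounded.

The first is the degree of that curve. Theorem 2 bounds it in terms of $d$ alone, unless the curve has a particular kind of branch at infinity. For the remaining curves no bound in terms of $F$ alone exists, and Theorem 3 gives a computable bound in terms of $F$ and $a$.

The second is the time of entry. Just before entering, the trajectory passes through an $S$-integral point of a curve which may have large genus. No effective height bound is known for such points. Theorem 4 bounds the time of entry by congruences instead.

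We end this introduction with related work. Invariant ideals are computable for solvable and $P$-solvable loops without branches [10, 11, 18], for affine programs [8], and for automorphisms of the plane [12]. A regular map belongs to none of these classes, since it is generically $d^2$-to-one and its $n$-th iterate has degree $d^n$. For general polynomial loops, one can compute the invariants up to a given degree [2, 16], or those of a solvable part of the loop [1]. Computing all of them is at least as hard as the Skolem problem [17], and termination under a linear guard is undecidable [14].

Several of our tools come from algebraic dynamics. Xie [23] showed that periodic curves have degree at most $2$ under a genericity condition at infinity. The monomial normal forms of Section 3.2 follow Favre and Jonsson [6], and germs of the kind in Lemma 6 are studied in [5]. Lemma 4 is in the spirit of Hutz [9]. The use of $p$-adic recurrence to move backwards along an orbit appears in [3], and the Chebotarev argument in Lemma 9 is adapted from [4]. Chains of preimage curves were used by Xie [22], together with Siegel's ineffective theorem. We use a theorem of Stoll [21] at that point.

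## 2 Preliminaries

### 2.1 Regular loops

We study loops of the following shape, with $F=(P,Q)\in\mathbb Q[x,y]^2$ and $a\in\mathbb Q^2$.

```
(x, y) := a;
while true do
    (x, y) := (P(x, y), Q(x, y));
end do;
```

The *trajectory* is the sequence $a_j=F^j(a)$. The *invariant ideal* consists of the polynomials in $\mathbb Q[x,y]$ that vanish at every $a_j$.

**Definition 1.** A map $F$ of degree $d\ge2$ is *regular* if its degree $d$ parts $P_d,Q_d$ have no common zero in $\overline{\mathbb Q}^2\setminus\{0\}$.

From now on $F$ is regular. It extends to a finite morphism of $\mathbb P^2$, and induces a map $F_\infty$ of degree $d$ on the line at infinity $L_\infty$. Each iterate of $F$ is regular and has finitely many fixed points.

A point is *exceptional* for a rational map of $\mathbb P^1$ of degree $d$ if its backward orbit is finite. Equivalently, it lies on a cycle all of whose points have local degree $d$. At most two points have local degree $d$, which gives the following fact.

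> (E) Among any three consecutive points in the forward orbit of a non-exceptional point, one has local degree less than $d$.

A trajectory of $F$ is the union of two trajectories of $F^2$. Replacing $F$ by $F^2$ if necessary, *we assume that every exceptional point of $F_\infty$ is fixed.*

A prime $p$ is *good* if $F$ has $p$-integral coefficients and the resultant of $P_d,Q_d$ is a $p$-adic unit. For any absolute value extending the $p$-adic one, we then have, in the maximum norm,

$$\|(P_d,Q_d)(b)\|=\|b\|^d\ \text{ for all } b,\qquad \|F(b)\|=\|b\|^d\ \text{ if }\|b\|>1. \tag{1}$$

Let $S$ consist of $\infty$, the primes that are not good, and the primes dividing a denominator of $a$. If $p\notin S$, then $a_j$ is periodic modulo $p^e$ as soon as $j\ge p^{2e}$.

### 2.2 Arithmetic preliminaries

Let $h$ be the Weil height and $\hat h$ the canonical height of $F$, see [20]. We have $\hat h\circ F=d\,\hat h$, and $|\hat h-h|$ has a computable bound. The preperiodic points are those with $\hat h=0$, and preperiodicity is decidable. The same holds for the canonical height $\hat h_g$ of a univariate polynomial $g$ of degree $D\ge2$. Moreover, $\hat h_g(t)$ is the sum, over the places $v$ of $\mathbb Q$, of the average over embeddings into $\mathbb C_v$ of the *escape rate* $\lim_i D^{-i}\log^+|g^i(t)|$.

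We use Chebotarev's theorem and the following three results.

**(U)** (Siegel, Mahler, Baker; see [19, Ch. 8].) Fix a number field, a finite set of places and $c\neq0$. The equation $u-u'=c$ has finitely many solutions that are units outside those places, and they can be computed. Consequently, the $S$-integral points of an affine curve of genus $0$ with at least three places at infinity form a computable finite set.

**(M)** (McMullen [13, Cor. 2.3].) For each $D\geq2$ there is an $r$ such that the multipliers of the fixed points of $g,g^2,\dots,g^r$ determine a complex polynomial $g$ of degree $D$ up to finitely many conjugacy classes.

**(St)** (Stoll [21, Thm. 3.11].) Let $\mathcal J$ be an abelian variety over a number field $L$, and let $\Sigma\subset\mathcal J(L)$ be finite. Let $\xi$ belong to the inverse limit of the Selmer groups $\mathrm{Sel}^{(n)}(L,\mathcal J)$. Suppose that, for every prime $\mathfrak p$ outside a finite set, the image $\xi_{\mathfrak p}\in\mathcal J(L_{\mathfrak p})$ lies in $\Sigma$. Then all these $\xi_{\mathfrak p}$ are the same point of $\Sigma$.

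Each Selmer group is finite and computable, together with its localization maps; see [7, §C.4].

**Lemma 1.** *Let $g$ be a monic polynomial of degree at least $2$ over a number field. Let $t_*$ be a fixed point with $g'(t_*)\ne0$, and let $t$ be an algebraic number that is not preperiodic. Then infinitely many primes divide some $g^i(t)-t_*$.*

*Proof.* The polynomial $g-t_*$ has a root $t'\ne t_*$. Suppose the lemma fails. Outside a finite set of places, every $g^{i+1}(t)-t_*$ is a unit, and hence so are its integral factors $g^i(t)-t_*$ and $g^i(t)-t'$. Their difference is a nonzero constant, which contradicts (U). ∎

### 2.3 Periodic curves

A *curve* is an irreducible closed curve in $\mathbb A^2$ over $\overline{\mathbb Q}$. Since $F$ is finite, it maps curves onto curves. A *cycle of curves* is the union of the iterates of a periodic curve.

**Lemma 2.** *Suppose that the trajectory is infinite. It fails to be Zariski dense if and only if it meets a cycle of curves $Y$. In that case the curves of $Y$ are defined over $\mathbb Q$, and the closure of the trajectory is $Y\cup\{a_0,\dots,a_\ell\}$ for any $\ell$ with $a_\ell\in Y$.*

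*Proof.* If the closure has dimension one, then $F$ acts on its finitely many curve components. One of them is periodic, and it contains points of the trajectory. Conversely, if $a_\ell\in Y$, then every curve of $Y$ contains infinitely many of the rational points $a_j$. The remaining claims follow. ∎

The *multiplicity* of a branch at infinity is its intersection number with $L_\infty$. The multiplicities of the branches of a curve add up to its degree. A *main branch* is one of largest multiplicity.

**Lemma 3.** *Let $C$ be a periodic curve of degree $\delta$ with main branch $\gamma$. Let $m$ be an even multiple of its period, and put $D=d^m$. There is a birational parametrization $\varphi$ of $C$, with $\gamma$ at $t=\infty$, and a polynomial $g$ with $F^m\circ\varphi=\varphi\circ g$, of one of the following forms:*

1. *$\varphi\in\overline{\mathbb Q}[t]^2$, and $g$ is monic of degree $D$ with no term in $t^{D-1}$;*
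2. *$\varphi\in\overline{\mathbb Q}[t,t^{-1}]^2$, and $g=t^D$.*

*Moreover, $\hat h(\varphi(t))=\delta\,\hat h_g(t)$.*

*Proof.* Let $\varphi:\tilde C\to\mathbb P^2$ be the normalization and $g$ the lift of $F^m$. The divisor $H=\varphi^*L_\infty$ satisfies $g^*H=DH$. So $g$ has degree $D$, permutes the support of $H$, and is totally ramified there.

By the Riemann–Hurwitz formula, $\tilde C$ has genus $0$ and this support has at most two points. They are fixed by the choice of $m$, which gives the two forms. The last claim follows from $h(\varphi(t))=\delta h(t)+O(1)$. ∎

**Lemma 4.** *Given $\Delta$, one can compute a finite set of curves that contains every preperiodic curve of degree at most $\Delta$ defined over $\mathbb Q$.*

*Proof.* By Lemma 3, such a curve contains infinitely many preperiodic points, and their heights have a computable bound. If the curve has degree $\delta$, it is the only curve of degree at most $\delta$ through $\delta^2+1$ of these points. Cramer's rule bounds the height of its equation. ∎

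## 3 Degree estimates for the invariant ideal

In this section we bound the degree of a periodic curve that meets the trajectory. The bound must depend on the initial values.

**Example 1.** Let $F=(x^2-2y,\;y^2-2x)$. If $x,y$ are the first two elementary symmetric functions of three numbers with product $1$, then $F$ squares those numbers. For coprime $i>j>0$, the curve

$$t\mapsto(t^i+t^j+t^{-i-j},\ t^{-i}+t^{-j}+t^{i+j})$$

is therefore invariant. It has degree $2(i+j)$, and it is the closure of the trajectory starting at $t=2$.

### 3.1 Branches at infinity

For each $q\in L_\infty$, fix linear coordinates over $\mathbb Q(q)$ in which $q$ is the direction $x=0$. Use $z=1/y$ and $w=x/y$ as local coordinates at $q$. In the coordinates at $q$ and $F(q)$,

$$F(z,w)=\big(z^d\cdot\text{unit},\ \ w^{e}\cdot\text{unit}+z\cdot(\cdots)\big), \tag{2}$$

where $e$ is the local degree of $F_\infty$ at $q$. For a branch $\gamma$ other than $z=0$, let $\nu_\gamma$ be the order of vanishing along $\gamma$, normalized by $\nu_\gamma(z)=1$.

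**Lemma 5.** *Let $C$ be a curve of degree $\delta$ with a branch $\gamma$ at $q$ of multiplicity $n\ge\delta/2$. Suppose that $A\in\overline{\mathbb Q}[[z]][w]$ is monic of degree $E\geq1$ and that $\nu_\gamma(A)\ge 8E$. Then $\delta\le4E$.*

*Proof.* We may assume $n>E$. Let $\theta_1,\dots,\theta_n$ be the conjugate Puiseux series $w=\theta_j(z)$ of $\gamma$, and let $f(z,w)$ be the equation of $C$. Bézout's theorem for $f$ and $\partial f/\partial w$ gives

$$\sum_{j\ge2}\operatorname{ord}(\theta_1-\theta_j)\le\nu_\gamma(\partial f/\partial w)\le\frac{\delta(\delta-1)}{n}<4n .$$

For $r>0$, call two series equivalent if their difference has order greater than $r$. Suppose that the $\theta_j$ fall into $m(r)$ classes, and that $k(r)$ roots of $A$, counted with multiplicity, are equivalent to $\theta_1$. By Galois symmetry, each class contains $n/m(r)$ of the $\theta_j$ and $k(r)$ roots of $A$. Hence $k(r)m(r)\le E$, and

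$$\frac n{m(r)}-1\ \ge\ \Big(\frac nE-1\Big)k(r).$$

Integrating over $r>0$, we get

$$\sum_{j\ge2}\operatorname{ord}(\theta_1-\theta_j)\ge\Big(\frac nE-1\Big)\nu_\gamma(A)\ge8(n-E).$$

Thus $n<2E$, and $\delta\le 2n\le4E$. ∎

**Notation 1.** Put $k_d=\lceil d\ln(8d^3)\rceil$ and $\delta_0=4d^{3k_d+1}$.

**Lemma 6.** *Let $f_0,f_1,\dots$ be formal maps of the shape (2), with exponents $1\le e_i\le d$. Suppose that one of any three consecutive $e_i$ is less than $d$. Let $\gamma_0,\gamma_1,\dots$ be an eventually periodic sequence of branches other than $z=0$, with $f_i(\gamma_i)=\gamma_{i+1}$. Then there is a monic $A\in\overline{\mathbb Q}[[z]][w]$, of degree $E$ with $1\le E\le d^{3k_d}$, such that $\nu_{\gamma_0}(A)\ge8d^2E$.*

*Proof.* For every series $B$ we have $\nu_{\gamma_i}(B\circ f_i)=d\,\nu_{\gamma_{i+1}}(B)$. Put $s_i=\nu_{\gamma_i}(w)$. If $s_i<1/d$, then $s_{i+1}=e_is_i/d$. The positive numbers $s_i$ would then tend to $0$, contrary to eventual periodicity. So $s_i\ge1/d$ for all $i$.

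Write $k=k_d$. Let $A$ be the Weierstrass polynomial of $w\circ f_{3k-1}\circ\dots\circ f_0$. Its degree is

$$E=e_0\cdots e_{3k-1}\le d^{3k}(1-1/d)^k\le d^{3k}/(8d^3),$$

and $\nu_{\gamma_0}(A)=d^{3k}s_{3k}\ge d^{3k-1}\geq 8d^2E$. ∎

At an exceptional point $q$ all the exponents equal $d$, and we need a better coordinate. Let $K=\mathbb Q(q)$. For $\eta\in zK[z]$, put $u=w-\eta(z)$ and write

$$z\circ F=\alpha z^d(1+\cdots),\qquad u\circ F=\sum c_{ij}z^iu^j .$$

Here $c_{0j}=0$ for $j<d$, and $\beta:=c_{0d}\ne0$.

Let $s_0$ be the minimum of $8$ and of the numbers $i/(d-j)$ with $j<d$ and $c_{ij}\neq0$. Write $s_0=M/N$ in lowest terms, so that $N\le d$. Every monomial of $u\circ F$ satisfies

$$i+s_0j\ge s_0d. \tag{3}$$

Under the substitution $z=\sigma^N$, $u=\sigma^M\xi$, the map $F$ therefore lifts to

$$(\sigma,\xi)\mapsto\big(\sigma^d\cdot\text{unit},\ \ R(\xi)+\sigma\cdot(\cdots)\big). \tag{4}$$

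The polynomial $R$ has degree $d$. It is a constant multiple of the sum of the $c_{ij}\xi^j$ for which equality holds in (3).

Start with $\eta=0$. Suppose that $s_0<8$, so that $R$ is not a monomial, and that $R$ has an exceptional point $\xi_0\neq\infty$. Then $R=\xi_0+c(\xi-\xi_0)^d$ with $\xi_0\neq0$. The term $\xi^{d-1}$ occurs, so $s_0$ is an integer and $\xi_0\in K$.

Replace $\eta$ by $\eta+\xi_0z^{s_0}$. Then $\beta u^d$ is the only monomial with $i+s_0j\le s_0d$, so $s_0$ increases. After at most seven replacements, either $s_0=8$ or $R$ has no finite exceptional point. We fix this $\eta$, which is computable.

**Definition 2.** A *corner branch* is a branch $\gamma$ at an exceptional point with $\nu_\gamma(u)<s_0$.

**Theorem 2.** *Let $C$ be a preperiodic curve with at most two branches at infinity, and let $\gamma$ be a main branch. Either $\deg C\le\delta_0$, or $\gamma$ is a corner branch. In particular, if $F_\infty$ has no exceptional point, then every periodic curve has degree at most $\delta_0$.*

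*Proof.* If the center of $\gamma$ is not exceptional, apply (E), Lemma 6 and Lemma 5.

Now suppose that the center is exceptional and that $\nu_\gamma(u)\ge s_0$. If $s_0=8$, apply Lemma 5 with $A=u$.

Otherwise, lift $\gamma$ to a branch in the $(\sigma,\xi)$-plane. Its center is a point $(0,\xi_0)$ with $\xi_0$ finite. Its iterates under (4) are lifts of the iterates of $\gamma$, so they are eventually periodic. Since $\xi_0$ is not exceptional for $R$, Lemma 6 applies. It gives a monic polynomial $\tilde A\in\overline{\mathbb Q}[[\sigma]][\xi]$ of degree $E\le d^{3k_d}$, whose order in $\sigma$ along the lift is at least $8d^2E$. Put

$$B(\sigma,u)=\sigma^{ME}\tilde A(\sigma,u/\sigma^M),\qquad A=\prod_{\zeta^N=1}B(\zeta\sigma,u).$$

Then $A\in\overline{\mathbb Q}[[z]][w]$ is monic of degree $NE$, and $\nu_\gamma(A)\ge8d^2E/N\ge8NE$. Lemma 5 gives $\deg C\le4NE\le\delta_0$.

The last claim follows because, by Lemma 3, a periodic curve has at most two branches at infinity. ∎

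### 3.2 Corner branches

Fix an exceptional point $q$ and an embedding of $\overline{\mathbb Q}$ into $\mathbb C_v$, where $v$ is a place of $\mathbb Q$. Put

$$\rho(z,u)=\max\big(|u|,\ |z|^M|u|^{-N}\big).$$

**Lemma 7.** *There are a computable $\varepsilon>0$, an open set $U\subset\mathbb C_v^2$ and analytic functions $Z,W$ on $U$ with the following properties.*

1. *The map $(Z,W)$ is an isomorphism from $U$ onto $\{ZW\neq0,\ \rho(Z,W)<\varepsilon\}$. The numbers $|Z/z|$ and $|W/u|$ lie in $[1/2,2]$. At points over $K_v$, the functions $Z,W$ take values in $K_v$.*
2. *We have $F(U)\subset U$, $Z\circ F=\alpha Z^d$ and $W\circ F=\beta W^d$. In particular, $F$ is étale on $U$.*
3. *For each $m$ one can compute $\varepsilon_m>0$ such that $F^m(b)\in U$ and $\rho(F^m(b))<\varepsilon_m$ imply $b\in U$.*

*Proof.* Write $z\circ F=\alpha z^d(1+\epsilon_1)$ and $u\circ F=\beta u^d(1+\epsilon_2)$. Substitute $u=\zeta_1^M$ and $z=\zeta_1^N\zeta_2$. Off the axes this is a cyclic covering of degree $M$, and $\rho=\max(|\zeta_1|,|\zeta_2|)^M$.

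By (3), $\epsilon_1$ and $\epsilon_2$ become convergent power series in $\zeta_1,\zeta_2$ without constant term. Hence $\rho\circ F=O(\rho^d)$, and the products

$$Z=z\prod_{i\ge0}(1+\epsilon_1\circ F^i)^{1/d^{i+1}},\qquad W=u\prod_{i\ge0}(1+\epsilon_2\circ F^i)^{1/d^{i+1}}$$

converge on a small bidisc. This also holds when $v$ divides $d$, because $\epsilon_j\circ F^i$ decreases doubly exponentially in $i$.

These products satisfy the equations in (2) of the statement. The change $(z,u)\mapsto(Z,W)$ lifts to a map in $\zeta_1,\zeta_2$ that is tangent to the identity and commutes with the covering group. The inverse function theorem gives the first two claims. All radii come from explicit majorants for the rational functions defining $F$, so they are computable.

For the third claim, it suffices to show effectively that $\rho(b)$ is small whenever $\rho(F(b))$ is small enough. In our coordinates $P_d$ is a multiple of $x^d$, so if $F(b)$ is close to $q$, then so is $b$. Near $q$, condition (3) gives

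$$|u\circ F|=O\big(\max(|u|,|z|^{s_0})^d\big),$$

while $|z\circ F|$ is comparable to $|z|^d$. So a positive lower bound for $|z|^M|u|^{-N}$ at $b$ gives one at $F(b)$. ∎

**Lemma 8.** *Let $\gamma$ be a corner branch of a preperiodic curve $C$. Let $n$ be its multiplicity, and put $n'=n\,\nu_\gamma(u)$. Then $n'\ge1$ and $Mn-Nn'\ge1$, and all iterates of $\gamma$ have the same $n$ and $n'$. The function $\Theta=W^n/Z^{n'}$ has a constant value $\Theta_0$ on $\gamma$, and*

$$U\cap\{\Theta=\Theta_0\}\subset C.$$

*Proof.* The inequalities restate $0<\nu_\gamma(u)<s_0$. They show that $\gamma$ lies in $U$ near $q$. By Lemma 7, all iterates of $\gamma$ have the same value of $\nu(u)$. Write this value as $n_1'/n_1$ in lowest terms.

The function $\Theta_1=W^{n_1}/Z^{n_1'}$ has a nonzero limit $\Theta_0$ along $\gamma$. Put $r(\gamma)=\nu_\gamma(\Theta_1-\Theta_0)>0$. Since $\Theta_1\circ F$ is a constant multiple of $\Theta_1^d$, we have $r(F(\gamma))=r(\gamma)/d$. As $\gamma$ is preperiodic, $r(\gamma)=\infty$.

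The level set $U\cap\{\Theta_1=\Theta_0\}$ is the injective image of a punctured disc under a map $\tau\mapsto(Z,W)=(c\tau^{n_1},c'\tau^{n_1'})$. So $\gamma$ is the germ of this level set, and $n=n_1$. On the level set, the equation of $C$ in $z,u$ is a single convergent series in a root of $\tau$. It vanishes near $0$, hence everywhere. ∎

### 3.3 The degree bound

**Theorem 3.** *Given a regular $F$ and a point $a\in\mathbb Q^2$ that is not preperiodic, one can compute $\Delta$ such that every periodic curve meeting the trajectory has degree at most $\Delta$.*

*Proof.* Let $C$ be such a curve, of degree $\delta$. By Theorem 2, we may assume that its main branch $\gamma$ is a corner branch, at one of the exceptional points $q$. We use the notation of Lemmas 3 and 8. All bounds below are computed without knowing $C$.

**Step 1. The period of $C$ is bounded.** Take $t$ such that $\varphi(t)$ is on the trajectory. Call an embedding $\overline{\mathbb Q}\to\mathbb C_v$ *escaping* if $|g^i(t)|\to\infty$. One exists because $\hat h_g(t)>0$.

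For an escaping embedding, a subsequence of the rational points $a_j$ converges to $q$ along $\gamma$. Hence $v\in S$, $K\subset\mathbb Q_v$ and $\Theta_0\in\mathbb Q_v^*$.

We have $\Theta\circ F=T\circ\Theta$, where $T(X)=\beta^n\alpha^{-n'}X^d$. The value $\Theta_0$ is periodic under $T$. The ratio of two $T$-preperiodic elements of $\mathbb Q_v^*$ is a root of unity. So there are at most $\omega$ such elements, where $\omega$ is the largest number of roots of unity in $\mathbb Q_v$ for $v\in S$. By Lemma 8, the period of $C$ is at most $\omega$.

From now on we take $m=2\cdot\omega!$ in Lemma 3, and put $G=F^m$ and $D=d^m$. For some $b\in\{a_0,\dots,a_{m-1}\}$, the points $b_i=G^i(b)$ eventually lie on $C$. Let $\ell$ be the least index such that every $b_i$ with $i\ge\ell$ lies on $C$ and has a single preimage in the normalization. Write $b_\ell=\varphi(t_0)$. By Lemma 3,

$$\delta=D^\ell\,\hat h(b)/\hat h_g(t_0). \tag{5}$$

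We use the following observation twice.

> (∗) If $b_j\in C$ and $G$ is étale at $b_i$ for all $i\ge j$, then $\ell\le j$.

Indeed, two branches of $C$ at such a $b_i$ would give two branches at every later point. This is impossible, since $C$ has finitely many singular points.

**Step 2. The height $\hat h_g(t_0)$ is bounded.** Fix an escaping embedding, and let $j$ be the least index with $b_j\in U$. By the third claim of Lemma 7, $\rho(b_j)$ has a computable positive lower bound. If $j=0$, we use the value $\rho(b)$ itself.

The element $\Theta(b_j)\in\mathbb Q_v^*$ is sent to $\Theta_0$ by some iterate of $T^m$. By the choice of $m$, it is already sent there by $T^m$. Hence $b_{j+1}\in C$ by Lemma 8, and $\ell\le j+1$ by (∗).

On $U$, the functions

$$\lambda_1=-\log|Z|-\frac{\log|\alpha|}{d-1},\qquad \lambda_2=-\log|W|-\frac{\log|\beta|}{d-1}$$

satisfy $\lambda_i\circ F=d\lambda_i$. Their ratio tends to $n/n'$ along $\gamma$. Therefore $(\lambda_1,\lambda_2)(b_j)=(n\chi,n'\chi)$ for some $\chi>0$. Since $n'\ge1$ and $Mn-Nn'\ge1$,

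$$\chi\le\min(\lambda_2,\ M\lambda_1-N\lambda_2)(b_j)\le-\log\rho(b_j)+O(1),$$

with a computable constant.

Along $\gamma$ we have $\lambda_1(\varphi(t))=n\log|t|+O(1)$. So the escape rate of $t_0$ is $D^{\ell-j}\chi\le D\chi$. Summing over $v\in S$ bounds $\hat h_g(t_0)$.

**Step 3. The pair $(g,t_0)$ lies in a computable finite set.** The normalization of $C$ and its self-map are defined over $\mathbb Q$, and the single preimage of $b_\ell$ is a rational point. Passing to the coordinate of Lemma 3 requires at most a quadratic extension and a $(D-1)$-th root. So $g$ and $t_0$ are defined over a field of degree at most $2D$. By Step 2, it suffices to confine $g$ to a computable finite set, and only the first form in Lemma 3 needs an argument.

Let $g^r(t)=t$, with multiplier $\lambda$. Write $\varphi(t+X)=\varphi(t)+X^s\mathbf e+\cdots$ with $\mathbf e\ne0$. Comparing terms in $G^r\circ\varphi=\varphi\circ g^r$ gives

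$$DG^r(\varphi(t))\,\mathbf e=\lambda^s\mathbf e. \tag{6}$$

The map $G^r$ has finitely many fixed points, so $h(\lambda)\le h(\lambda^s)$ has a computable bound. Also, $\lambda$ has degree at most $D^r$ over $\mathbb Q$. Hence $\lambda$ lies in a computable finite set $\Lambda_r$.

Impose these conditions on the coefficients of $g$ for $r=1,2,\dots$. By (M), the set of solutions eventually becomes finite, and we can test when this happens. Finally, discard the pairs $(g,t_0)$ in which $t_0$ is preperiodic.

**Step 4. There is a prime at which the Jacobian stays away from zero.** For each pair, choose a periodic point $t_*$ of $g$, of period $r$, with multiplier $\lambda\ne0$. Put

$$g_1=g^r,\qquad G_1=G^r,\qquad t_i=g_1^i(t_0),\qquad J=\det DG_1 .$$

By (6), $o=\varphi(t_*)$ is a fixed point of $G_1$ at which $DG_1$ has a nonzero eigenvalue. We treat each of the finitely many possibilities for $o$. Let $L$ be a number field containing $t_0$, $t_*$, the coordinates of $o$ and the coefficients of $g$.

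We claim that either $\delta\le\deg J$, or we can compute a prime $\mathfrak p$ of $L$, above some $p\notin S$, and an integer $e$ such that

$$g\text{ is }\mathfrak p\text{-integral},\quad|\lambda|=1,\quad\text{and}\quad |t_i-t_*|<1,\ \ |J(\varphi(t_i))|\ge p^{-e}\ \text{ for all large }i. \tag{7}$$

By Lemma 1, a search finds a prime satisfying the first three conditions, outside any prescribed finite set. For such a prime, $g_1$ is an isometry of the disc $\mathcal D=\{|t-t_*|<1\}$. So $|t_i-t_*|$ is eventually a computable nonzero constant.

Extend the absolute value to $\overline{\mathbb Q}$. Composition with $g$ preserves the Gauss norm, so (1) and $G\circ\varphi=\varphi\circ g$ show that $\varphi$ has integral coefficients. Its leading coefficient vector is fixed by the top degree part of $G$, so it has norm $1$ by (1). Thus, on $\mathcal D$, the map $\varphi$ is given by integral power series in $t-t_*$ with nonconstant reduction.

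If $J(o)\ne0$, choose $\mathfrak p$ so that $J(o)$ is a unit. Then (7) holds with $e=0$.

Suppose that $J(o)=0$. Take affine coordinates $x_1,x_2$ centered at $o$ in which $DG_1(o)=\operatorname{diag}(\mu,0)$, with $\mu\ne0$. There is a unique invariant formal curve $x_2=\theta(x_1)=O(x_1^2)$. The recursion for its coefficients divides only by powers of $\mu$, so they are integral outside a computable finite set of primes.

Put $\psi=x_2-\theta(x_1)$. Then $\psi\circ G_1=\psi\cdot\psi'$ for a series $\psi'$ without constant term. If $\psi\circ\varphi$ were nonzero, then $\psi\circ\varphi\circ g_1$ would have larger order at $t_*$ than $\psi\circ\varphi$. This contradicts $\lambda\ne0$. Hence $\varphi=(\varphi_1,\theta\circ\varphi_1)$.

For $\mathfrak p$ outside a computable finite set, this identity holds on all of $\mathcal D$, and $\varphi_1$ has nonconstant reduction. Since $\varphi$ is generically injective, $\varphi_1$ has Weierstrass degree $1$ on $\mathcal D$. Therefore $|\varphi_1(t)|=|t-t_*|$ there.

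If $J(x_1,\theta(x_1))=0$, then $C$ is a component of $\{J=0\}$, and $\delta\le\deg J$. We can recognize this case. It occurs exactly when some $G_1$-invariant component of $\{J=0\}$ has a smooth branch at $o$ tangent to the $x_1$-axis. Indeed, $G_1$ acts on the finitely many such branches, and a periodic one equals $\theta$ by uniqueness.

Otherwise, compute the first nonzero term $cx_1^s$ of $J(x_1,\theta(x_1))$, and choose $\mathfrak p$ so that $c$ is a unit. Then $|J(\varphi(t_i))|=|t_i-t_*|^s$ for large $i$, which gives (7).

**Step 5. The index $\ell$ is bounded.** Assume (7). Let $c_i=G_1^i(c_0)$ be the subsequence of $(b_i)$ that contains $b_\ell$, with $c_0\in\{b_0,\dots,b_{r-1}\}$. Put $i_1=p^{2(e+1)}$. From index $i_1$ on, this sequence is periodic modulo $p^{e+1}$. So $|J(c_i)|\ge p^{-e}$ for all $i\ge i_1$. For such $i$, and $c'\in c_i+p^{e+1}\mathbb Z_p^2$, Taylor's formula gives

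$$\|G_1(c')-G_1(c_i)\|\ge p^{-e}\|c'-c_i\|. \tag{8}$$

Choose $i_2>i_1$ such that $c_{i_2}=\varphi(t_i)$ with $t_i\in\mathcal D$. The map $g_1$ is an isometry of the compact set $\mathcal D\cap L_{\mathfrak p}$, so it permutes the residue classes of that set modulo each power of $\mathfrak p$. Hence $c_{i_2+k!}\to c_{i_2}$ as $k\to\infty$.

Applying (8) $i_2-i_1$ times gives $c_{i_1+k!}\to c_{i_1}$. So $c_{i_1}$ is a $p$-adic limit of points of $C$, and it lies on $C$. By (∗), $\ell\le r(i_1+1)$.

Now (5) bounds $\delta$, because $\hat h_g(t_0)$ is a positive computable real number. We take $\Delta$ to be the largest of $\delta_0$ and the bounds obtained in the finitely many cases. ∎

## 4 Algorithm

### 4.1 Checking whether the trajectory enters a cycle of curves

**Example 2.** Let $c(x,y)$ be any polynomial of degree $d-1$ in which $y^{d-1}$ occurs. The map $F=(x^d+y,\ y\,c(x,y))$ is regular and preserves the line $y=0$. A trajectory that starts off this line enters it if and only if it passes through the set $c=0$.

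In this subsection, $a$ is not preperiodic, and $Y$ is a cycle of curves defined over $\mathbb Q$. For $p\notin S$, the *cycle of $a$ modulo $p$* is the periodic part of the reduced trajectory.

**Lemma 9.** *For every $b\in Y(\overline{\mathbb Q})$, there are infinitely many primes $\mathfrak p$ such that $b\bmod\mathfrak p$ is not on the cycle of $a$ modulo $p$.*

*Proof.* We may enlarge the number field $L$ in which we work.

If $b$ is preperiodic but not periodic, it is periodic modulo only finitely many primes.

Suppose that $b$ is not preperiodic, and write $b=\varphi(t)$ as in Lemma 3. Apply Lemma 1 to an iterate of $g$. For infinitely many $\mathfrak p$, the orbit of $b$ modulo $\mathfrak p$ falls into the reduction of one fixed finite cycle of $F$. For all but finitely many of these primes, $b$ is not congruent to a point of that cycle. It is then not periodic modulo $\mathfrak p$.

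Finally, suppose that $b$ lies on a finite cycle $O$. Let $B=F^{-1}(O)\setminus O$, and assume that $O\cup B\subset L^2$. Choose a good prime $\mathfrak r$ at which $B$ and $O$ have disjoint reductions. No point of $B$ is periodic modulo $\mathfrak r$. So, with $k=|\mathbb F_{\mathfrak r}|^2$, no point of $\mathbb F_{\mathfrak r}^2$ is sent into the reduction of $B$ by $F^k$.

The points of $F^{-k}(B)$ are integral above $\mathfrak r$, by (1). Hence a Frobenius element at $\mathfrak r$ fixes none of them. By Chebotarev's theorem, infinitely many primes $\mathfrak p$ have the same Frobenius action on this finite set. For almost all such $\mathfrak p$, no point of $\mathbb F_{\mathfrak p}^2$ is sent into the reduction of $B$ by $F^k$.

If the trajectory reaches $O$ modulo such a prime, it must therefore do so by time $k$. Since $a_k\notin O$, this happens for only finitely many primes. ∎

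Lemma 9 treats one point at a time, and different points may need different primes. Stoll's theorem lets us combine them.

**Proposition 1.** *Let $V\not\subset Y$ be a curve over $\mathbb Q$ of geometric genus at least $1$, with $F^k(V)\subset Y$ for some $k$. One can compute an upper bound for the indices $j$ with $a_j\in V$.*

*Proof.* Since $\hat h(a_j)=d^j\hat h(a)$, we can bound the indices at which the trajectory visits any given finite set. So we may ignore the singular points of $V$.

Let $\pi:\tilde V\to\mathbb P^2$ be the normalization, and let $\Sigma$ be the finite set of points above $V\cap Y\subset\mathbb A^2$. Choose a number field $L$ over which $\tilde V$ has a point and all points of $\Sigma$ are rational. Embed $\tilde V$ in its Jacobian $\mathcal J$ over $L$. Let $S'\supset S$ be a computable finite set outside which all these data have good reduction. For $\mathfrak p$ above $p\notin S'$, put

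$$\Sigma_{\mathfrak p}=\{s\in\Sigma:\ \pi(s)\bmod\mathfrak p\ \text{ is on the cycle of }a\text{ modulo }p\}.$$

Let $E_n$ be the set of tuples $(\xi,(s_{\mathfrak p}))$, with $\mathfrak p$ ranging over the primes above those $p\le n$ that are not in $S'$, such that:

- $\xi\in\mathrm{Sel}^{(n!)}(L,\mathcal J)$ and $s_{\mathfrak p}\in\Sigma_{\mathfrak p}$;
- $\xi$ and $s_{\mathfrak p}$ have the same image in $\mathcal J(L_{\mathfrak p})/n!\,\mathcal J(L_{\mathfrak p})$.

The sets $E_n$ are finite and computable, and they form an inverse system. If none were empty, their inverse limit would be nonempty. By (St), a single point of $\Sigma$ would then lie in $\Sigma_{\mathfrak p}$ for all $\mathfrak p$ outside $S'$. This contradicts Lemma 9. So a search finds $n$ with $E_n=\emptyset$.

Suppose that $a_j=\pi(s)$ with $s\in\tilde V(\mathbb Q)$, and that $j\ge n^{2e}$ for some $e\geq1$. Let $f_Y$ be an equation of $Y$ with integer coefficients. For $p\le n$ outside $S'$, the point $a_j$ is periodic modulo $p^e$, and all sufficiently late points of the trajectory lie on $Y$. Hence

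$$f_Y(a_j)\equiv0\pmod{p^e}.$$

The affine zeros of $f_Y\circ\pi$ are the points of $\Sigma$. So $s$ is $\mathfrak p$-adically close to some $s_{\mathfrak p}\in\Sigma$, at a distance that tends to $0$ effectively as $e$ grows.

For a computable $e$, this gives $s_{\mathfrak p}\in\Sigma_{\mathfrak p}$. It also puts $s-s_{\mathfrak p}$ in the open subgroup $n!\,\mathcal J(L_{\mathfrak p})$. The class of $s$ would then define an element of $E_n$. Therefore $j<n^{2e}$. ∎

**Theorem 4.** *Given a regular $F$, a point $a\in\mathbb Q^2$ that is not preperiodic, and a cycle $Y$ of curves over $\mathbb Q$, one can compute $\ell_Y$ such that the trajectory meets $Y$ if and only if $a_{\ell_Y}\in Y$.*

*Proof.* Call a curve *special* if it is defined over $\mathbb Q$, has genus $0$, has at most two branches at infinity, and is mapped into $Y$ by an iterate of $F$.

If a special curve has degree greater than $\delta_0$, then its main branch is a corner branch, by Theorem 2. By Lemma 8, that branch has the same multiplicity as some branch of $Y$. So special curves have degree at most $\max(\delta_0,2\deg Y)$. Lemma 4 gives a computable bound $k_0$ on their number.

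Let $\ell$ be the first index with $a_\ell\in Y$, and suppose that $\ell>k_0$. Let $V_0$ be a curve of $Y$ through $a_\ell$. For $1\le k\le k_0+1$, let $V_k$ be a component of $F^{-1}(V_{k-1})$ through $a_{\ell-k}$. None of these $V_k$ lies in $Y$, so none is periodic, and they are pairwise distinct. One of them is therefore not special.

It remains to bound the indices $j$ with $a_j\in V$, for each non-special component $V\not\subset Y$ of $F^{-k}(Y)$ with $k\le k_0+1$. There are three cases.

- If $V$ is not defined over $\mathbb Q$, its rational points lie in its finite intersection with a conjugate.
- If $V$ is defined over $\mathbb Q$ and has genus $0$, it has at least three branches at infinity. By (U), its $S$-integral points form a computable finite set.
- If $V$ is defined over $\mathbb Q$ and has positive genus, Proposition 1 applies.

In the first two cases, heights bound $j$. So $\ell$ has a computable bound $\ell_Y$, and we conclude because $F(Y)=Y$. ∎

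### 4.2 Computing the invariant ideal

**Algorithm 1.** *Input:* a regular map $F$ over $\mathbb Q$ and a point $a\in\mathbb Q^2$. *Output:* the invariant ideal.

1. If $a$ is preperiodic, return the ideal of its finite trajectory.
2. Compute $\Delta$ by Theorem 3, and the finite set $\mathcal C$ of curves given by Lemma 4.
3. Compute the image under $F$ of each curve in $\mathcal C$. List the cycles all of whose curves belong to $\mathcal C$ and are defined over $\mathbb Q$.
4. For each listed cycle $Y$, compute $\ell_Y$ by Theorem 4. If $a_{\ell_Y}\in Y$, return the ideal of $Y\cup\{a_0,\dots,a_{\ell_Y}\}$.
5. Return the zero ideal.

*Proof of Theorem 1.* Every step terminates. An answer returned in step 1 is clearly correct, and one returned in step 4 is correct by Lemma 2.

Suppose that the trajectory is infinite and not dense. By Lemma 2, it meets every curve of some cycle $Y$, and these curves are defined over $\mathbb Q$. By Theorem 3 they have degree at most $\Delta$. So $Y$ is listed in step 3 and detected in step 4. Hence step 5 is reached only when the trajectory is dense.

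If $F$ was replaced by $F^2$ in Section 2.1, run the algorithm on $a$ and on $F(a)$, and intersect the two ideals. ∎

**Corollary 1.** *For a regular loop in two variables over $\mathbb Q$, one can compute $D_0$ and $N_0$ such that the polynomials of degree at most $D_0$ vanishing at $a_0,\dots,a_{N_0}$ generate the invariant ideal.*

*Proof.* Let $D_0$ bound the degrees of the generators given by Theorem 1. As points are added, the interpolation spaces decrease to the part of the ideal of degree at most $D_0$. Stop when the dimensions agree. ∎

## 5 Concluding remarks

For regular loops in two variables, the degree bound and the number of sample points needed by the interpolation method of [15] are computable, although these loops are not $P$-solvable. We give no complexity estimate, since several steps are searches whose termination is proved without an explicit bound. The algorithm has not been implemented.

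The general problem of [17] remains open, and each of our hypotheses is used in the proof.

- The base field $\mathbb Q$ enters in Step 1 of Theorem 3, which needs every completion to have finitely many roots of unity.
- Regularity excludes invariant curves on which the loop acts by a translation. Every point of such a curve is periodic modulo almost all primes, so the proof of Lemma 9 fails there.
- With three or more variables, an invariant hypersurface may meet the rest of its preimage in an infinite set. The argument of Proposition 1 then no longer applies.
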